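# When is linearization optimal? Location inference on manifolds under high concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentrated data on a manifold are routinely mapped to a tangent space and analysed with Euclidean tools. Paindaveine and Verdebout proved that this is asymptotically optimal for a broad class of rotationally symmetric distributions on spheres. We determine when it is optimal on a fixed Riemannian symmetric space. We consider geodesically symmetric distributions that have finite Fisher information, are supported in a small fixed ball, and have a tangent covariance matrix whose eigenvalues tend to zero at arbitrary, unrelated rates. The answer is governed by the norm $\rho_n$ of the curvature tensor in the Mahalanobis metric of the data. Whatever the shape of the distribution, the efficiency of linearization can tend to one only if $\rho_n\to0$, and it tends to zero if $\rho_n\to\infty$. For shapes that are asymptotically Gaussian in a weighted Sobolev sense, we prove local asymptotic normality and show that the sample Fréchet mean is efficient if and only if $\rho_n\to0$. For the same shapes, minimizing the determinant of the tangent covariance matrix near the Fréchet mean is always efficient. On every symmetric space of non-constant curvature, and for suitable strongly anisotropic distributions, this estimator converges at a faster rate than the Fréchet mean. Finally, on an arbitrary connected Riemannian manifold of dimension at least three, the efficiency of linearization tends to one in all asymptotically Gaussian scenarios if and only if the curvature is constant.

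*MSC subject classifications.* Primary 62R30, 62F12; secondary 62H11, 62F05.

*Keywords.* Concentrated distributions, Fréchet mean, local asymptotic normality, symmetric spaces, tangent space approximation.

## 1. Introduction

Directions, rotations, planar shapes, subspaces and covariance matrices all live on Riemannian symmetric spaces. In applications they often cluster tightly around a location $\theta$. It is then customary to estimate $\theta$ by a mean and to test hypotheses with a Hotelling statistic computed in a tangent space; see Mardia and Jupp (2000) and Dryden and Mardia (2016). The usual justification is that a small piece of a manifold is nearly flat.

Early work on concentrated distributions, such as Watson (1984) and Chikuse (2003), dealt with Langevin models and a fixed sample size $n$. Paindaveine and Verdebout (2020) considered densities on the sphere that are proportional to $f(\kappa_nx'\theta)$, with $\kappa_n$ and $n$ both diverging. Under regularity conditions on $f$, they proved that the spherical mean and the Watson test, which is a tangent Hotelling test, are optimal in the Le Cam sense. They stressed that this optimality of linearization in a curved experiment was not obvious beforehand. Their work is our starting point.

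On general manifolds, Bhattacharya and Patrangenaru (2005) proved a central limit theorem for the sample Fréchet mean, and Pennec (2019) expanded its first two moments under high concentration. Lazar and Lin (2017) obtained small-scale expansions for principal geodesic analysis. Efficiency at a fixed distribution is studied by Sun, Lin and Liu (2025), optimal equivariant estimation by McCormack and Hoff (2023), and rates for radial distributions by Chen (2024). Anisotropic wrapped distributions have been fitted by moments (Chevallier et al., 2022) and by numerical likelihood maximization (de Surrel et al., 2025). To our knowledge, this literature leaves three questions open.

1. Does the optimality result on spheres survive without rotational symmetry?
2. Is it a consequence of high concentration, or a property of the sphere?
3. If it fails elsewhere, what should replace linearization?

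We answer these questions for geodesically symmetric distributions with finite Fisher information that are supported in a small fixed ball. Our positive results also require an asymptotically Gaussian shape, which is what high concentration produces in the standard models. Rotational symmetry then turns out to be unnecessary, but the geometry of the sphere is essential. On every symmetric space of non-constant curvature, there are such distributions for which linearization does not even give the optimal rate.

The mechanism is as follows. Take a cloud with spread $\sigma$ along a plane $V$ of the tangent space at $\theta$, and with much smaller thickness $\varepsilon$. On a sphere, $\exp_\theta V$ is a great subsphere, which looks flat from each of its points. On other spaces it may look flat from $\theta$ only. Seen from a point at distance $\delta$, it bends by about $\delta\sigma^2$, and $n$ observations detect this once $\delta\sigma^2$ exceeds $\varepsilon/\sqrt n$. When $\varepsilon\ll\sigma^3$, this locates $\theta$ more accurately than averaging does. The geometric fact involved is Cartan's (1928) axiom of planes. The statistical difficulty is to exploit it, and to show that nothing more can be gained, when the $d$ principal standard deviations and $n$ obey no relation at all.

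The paper is organized as follows. Section 2 introduces the model and gives the curvature criterion. Section 3 treats point estimation and Section 4 treats hypothesis testing. Section 5 establishes local asymptotic normality and the optimality of the proposed procedures. Section 6 considers arbitrary Riemannian manifolds, and Section 7 concludes. All proofs are in the appendix.

## 2. High concentration

Except in Section 6, $\mathcal M$ is a fixed connected Riemannian symmetric space of dimension $d\ge2$; see Helgason (1978) for background. Fix $\theta\in\mathcal M$ and identify its tangent space isometrically with $\mathbb R^d$. We write $|\cdot|$ for Euclidean and operator norms. Let $R$ be the curvature tensor and put $R_\xi v:=R(v,\xi)\xi$. The sign is such that $R_\xi=|\xi|^2I_d-\xi\xi'$ on the unit sphere.

Let $s_\vartheta$ be the geodesic symmetry about $\vartheta$. The transvection $\tau_v:=s_{\exp_\theta(v/2)}\circ s_\theta$ is an isometry that maps $\theta$ to $\exp_\theta v$, and $t\mapsto\tau_{tv}$ is a one-parameter group. Put
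$$
F_v(\xi):=\log_\theta(\tau_{-v}\exp_\theta\xi).
$$
This is the logarithm of $\exp_\theta\xi$ at the point $\exp_\theta v$, transported back to $\theta$. The curve $t\mapsto F_{tv}(\xi)$ solves $\dot\xi=-H(\xi)v$, where
$$
H(\xi):=\sqrt{R_\xi}\cot\sqrt{R_\xi}=\sum_{k\ge0}a_kR_\xi^k=I_d-\tfrac13R_\xi-\cdots. \tag{2.1}
$$
Indeed, by the Jacobi equation, the generator of $(\tau_{tv})$ equals $\cos(\sqrt{R_\xi})v$ at $\exp_\theta\xi$ in a parallel frame, while the differential of $\exp_\theta$ at $\xi$ is $\sin(\sqrt{R_\xi})/\sqrt{R_\xi}$. None of the coefficients $a_k$ vanishes.

We fix $r>0$ so small that $7r$ is less than the injectivity radius, that $|R_\xi|\le1$ for $|\xi|\le7r$, and that
$$
|\partial_vF_v(\xi)+I_d|\le\tfrac12\qquad\text{for }|v|,|\xi|\le3r. \tag{2.2}
$$

Under the hypothesis $\mathrm P_v^{(n)}$, the observations are $X_{ni}=\tau_v(\exp_\theta\eta_{ni})$, $i=1,\dots,n$, where the $\eta_{ni}$ are independent with Lebesgue density $q_n$. The location is then $\exp_\theta v$, and $q_n$ is a nuisance. We put $\xi_{ni}:=\log_\theta X_{ni}$. Expectations and stochastic limits are under $\mathrm P_0^{(n)}$ unless stated otherwise.

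**Assumption H.** The density $q_n$ is even, vanishes outside $\{|\xi|\le r\}$ and satisfies $\sqrt{q_n}\in W^{1,2}(\mathbb R^d)$. Its covariance matrix $\Sigma_n$ tends to zero.

The score at $v=0$ is given by $v'\dot\ell_n=-\operatorname{div}(q_nHv)/q_n$. It is odd, hence orthogonal to the scores for $q_n$, so that $\mathcal I_n:=\mathrm E[\dot\ell_n\dot\ell_n']$ is also the efficient information. Put
$$
A_n:=\mathrm E[H(\xi_{n1})],\qquad \mathcal J_n:=A_n\Sigma_n^{-1}A_n,\qquad e_n:=\min_{v\ne0}\frac{v'\mathcal J_nv}{v'\mathcal I_nv}.
$$
Note that $A_n\to I_d$. At a fixed distribution, $\mathcal J_n^{-1}$ is the asymptotic covariance matrix of the sample Fréchet mean, and $\mathcal J_n$ is the non-centrality matrix of the tangent Hotelling test. We therefore call $e_n\in(0,1]$ the *efficiency of linearization*.

Let $\sigma_{n1}^2\ge\dots\ge\sigma_{nd}^2$ be the eigenvalues of $\Sigma_n$, with orthonormal eigenvectors $u_{n1},\dots,u_{nd}$. The key quantity is
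$$
\rho_n:=\Bigg(\sum_{i,j,k,l}\frac{\sigma_{ni}^2\sigma_{nj}^2\sigma_{nk}^2}{\sigma_{nl}^2}\,\big(u_{nl}'R(u_{ni},u_{nj})u_{nk}\big)^2\Bigg)^{1/2}.
$$
This is the norm of the $(1,3)$-tensor $R$ for the inner product $\Sigma_n^{-1}$. Our first result requires nothing of the shape of $q_n$.

**Theorem 2.1.** *Let Assumption H hold.*

*(i) If $\rho_n\to\infty$, then $e_n\to0$.*

*(ii) If $e_n\to1$, then $\rho_n\to0$ and $\Sigma_n^{-1/2}\xi_{n1}\to\mathcal N(0,I_d)$ in distribution.*

In a Euclidean space, every covariance matrix belongs to a distribution for which the mean is efficient, namely the Gaussian one. Theorem 2.1 shows that no analogue exists when $\rho_n$ stays away from zero. It also shows that asymptotically Gaussian shapes are the only candidates for efficiency, which motivates the next assumption. Let $\gamma$ be the standard normal distribution on $\mathbb R^d$, with density $\phi=\psi^2$, and put $\langle z\rangle:=1+|z|$.

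**Assumption G.** Assumption H holds, and the square root $\psi_n$ of the density of $\Sigma_n^{-1/2}\eta_{n1}$ satisfies, for every $m$,
$$
\int\langle z\rangle^m\big(|\psi_n-\psi|^2+|\nabla\psi_n-\nabla\psi|^2\big)\,dz\to0.
$$

The angular functions $f_b(x)=\exp(\operatorname{sgn}(x)|x|^b)$ used by Paindaveine and Verdebout provide examples. Let $\chi$ be a smooth radial function with values in $[0,1]$ that equals one for $|\xi|\le r/2$ and zero for $|\xi|\ge r$.

**Proposition 2.1.** *Let $\kappa_n\to\infty$. Assumption G holds for*
$$
q_n(\xi)\propto\chi^2(\xi)\,f_b\big(\kappa_n(1-\tfrac12\xi'\Omega_n\xi)\big),
$$
*for any $b>1/2$ and any symmetric matrices $\Omega_n\succeq I_d$. On the unit sphere, it also holds, for any $b>0$, if the observations have a density proportional to $\chi^2(\log_\theta x)f_b(\kappa_nx'\theta)$.*

The case $b=1$ of the first family contains all wrapped normal distributions with vanishing covariance matrix, truncated by $\chi$. With $\zeta_n\sim\mathcal N(0,\Sigma_n)$, define
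$$
\Gamma_n:=\mathrm E\big[H_*(\zeta_n)\Sigma_n^{-1}H_*(\zeta_n)\big],\qquad H_*(\xi):=\sum_{k=0}^{d-1}a_kR_\xi^k.
$$
This positive definite matrix depends only on $\Sigma_n$ and on the curvature.

**Theorem 2.2.** *Under Assumption G, $\Gamma_n^{-1/2}\mathcal I_n\Gamma_n^{-1/2}\to I_d$. Moreover, $e_n\to1$ if and only if $\rho_n\to0$, and $\liminf e_n>0$ if and only if $(\rho_n)$ is bounded.*

If the curvature is a constant $K$, then $\rho_n^2=2(d-1)K^2\operatorname{tr}(\Sigma_n^2)$, which tends to zero however anisotropic $\Sigma_n$ is. In general $\rho_n=O(\sigma_{n1}^3/\sigma_{nd})$, so that, under Assumption G, linearization is safe whenever $\sigma_{n1}^3=o(\sigma_{nd})$.

## 3. Point estimation

Let
$$
S_n(\vartheta):=\frac1n\sum_{i=1}^n(\log_\vartheta X_{ni})(\log_\vartheta X_{ni})'.
$$
The sample Fréchet mean $\bar\theta_n$ minimizes the mean squared distance to the data, which is $\operatorname{tr}S_n(\vartheta)$. We define the *determinant mean* $\hat\theta_n$ as any measurable minimizer of
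$$
\det S_n(\vartheta)\qquad\text{subject to}\qquad \operatorname{dist}^2(\vartheta,\bar\theta_n)\le\operatorname{tr}S_n(\bar\theta_n).
$$
It involves neither $q_n$ nor a tuning parameter. Determinant criteria go back to Box and Draper (1965), and this one is the wrapped normal profile likelihood without its Jacobian term. In a Euclidean space, both estimators equal the sample mean.

Our expansions involve
$$
\Delta_n:=\frac1{\sqrt n}\,\Gamma_n^{-1/2}\sum_{i=1}^nH(\xi_{ni})\Sigma_n^{-1}\xi_{ni},
$$
which is asymptotically standard normal under Assumption G.

**Theorem 3.1.** *Let Assumption G hold and put $\bar t_n:=\sqrt n\,\Gamma_n^{1/2}\log_\theta\bar\theta_n$.*

*(i) If $\rho_n\to0$, then $\bar t_n=\Delta_n+o_{\rm P}(1)$. On the unit sphere, the same holds for the spherical mean.*

*(ii) If $\rho_n\to\rho\in(0,\infty)$, then $(\bar t_n)$ is tight, and each of its limit distributions is $\mathcal N(0,\Upsilon)$ for some $\Upsilon\succeq I_d$ with $\Upsilon\ne I_d$.*

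*(iii) If $\rho_n\to\infty$, then $|\bar t_n|\to\infty$ in probability.*

The determinant mean behaves in the same way in all three regimes.

**Theorem 3.2.** *Under Assumption G,*
$$
\sqrt n\,\Gamma_n^{1/2}\log_\theta\hat\theta_n=\Delta_n+o_{\rm P}(1).
$$
*Moreover, put $\hat\xi_{ni}:=\log_{\hat\theta_n}X_{ni}$ and $\hat\Gamma_n:=n^{-1}\sum_iH(\hat\xi_{ni})S_n(\hat\theta_n)^{-1}H(\hat\xi_{ni})$, with $H$ computed at $\hat\theta_n$. Then the confidence zone*
$$
\big\{\exp_{\hat\theta_n}v:\ n\,v'\hat\Gamma_nv\le\chi^2_{d,1-\alpha}\big\}
$$
*contains $\theta$ with probability tending to $1-\alpha$.*

The gain is also visible in plain geodesic distance. Call a plane $V$ with orthonormal basis $u_1,u_2$ *bent* if $R(u_1,u_2)V\not\subset V$. Write $x_n\asymp_{\rm P}y_n$ if both $x_n/y_n$ and $y_n/x_n$ are $O_{\rm P}(1)$.

**Theorem 3.3.** *Assume that $\mathcal M$ does not have constant curvature. Then there is a bent plane. Let $\Pi$ be the orthogonal projection onto any such plane, and let Assumption G hold with*
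$$
\Sigma_n=\sigma_n^2\Pi+\varepsilon_n^2(I_d-\Pi),\qquad0<\varepsilon_n\le\sigma_n\to0. \tag{3.1}
$$
*Then*
$$
\operatorname{dist}(\bar\theta_n,\theta)\asymp_{\rm P}\frac{\sigma_n}{\sqrt n},\qquad\operatorname{dist}(\hat\theta_n,\theta)\asymp_{\rm P}\frac1{\sqrt n}\min\Big(\sigma_n,\frac{\varepsilon_n}{\sigma_n^2}\Big).
$$

Truncated wrapped normal distributions realize any prescribed sequences $(\sigma_n)$ and $(\varepsilon_n)$ in (3.1), up to factors $1+o(1)$. The ratio of the two errors can therefore vanish arbitrarily fast. The theorem applies to products of two or more spheres that are not all circles, to Kendall's planar shape spaces with at least four landmarks, and to real Grassmannians other than projective spaces. It also applies to $SO(m)$ for $m\ge4$, and to positive definite matrices of size at least two with the affine-invariant metric.

As an example, take directional-linear data on $\mathcal S^2\times\mathbb R$, with $\mathbf e_1,\mathbf e_2$ tangent to the sphere and $\mathbf e_3$ tangent to the line. The plane spanned by $u_1=\mathbf e_1$ and $u_2=(\mathbf e_2+\mathbf e_3)/\sqrt2$ is bent. Assume (3.1) with $\sigma_n^3/\varepsilon_n\to L<\infty$. In the standardized principal coordinates $z$, (2.1) shows that $H$ converges to the identity matrix with its last row replaced by $(Lz_1z_2/6,\,-Lz_1^2/6,\,1)$. Hence the eigenvalues of $\mathcal J_n^{-1}\mathcal I_n$ converge to $1$, $1+L^2/36$ and $1+L^2/18$, and
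$$
e_n\to(1+L^2/18)^{-1}.
$$

## 4. Hypothesis testing

Consider the null hypothesis that the location is $\theta$, and put $\bar\xi_n:=n^{-1}\sum_i\xi_{ni}$. The tangent Hotelling statistic is
$$
W_n^{\rm lin}:=n\,\bar\xi_n'S_n(\theta)^{-1}\bar\xi_n.
$$
We propose instead the curvature-corrected statistic
$$
W_n^{\rm curv}:=\Big(\sum_iy_{ni}\Big)'\Big(\sum_iy_{ni}y_{ni}'\Big)^{-1}\Big(\sum_iy_{ni}\Big),\qquad y_{ni}:=H(\xi_{ni})S_n(\theta)^{-1}\xi_{ni}.
$$
Each test rejects when its statistic exceeds $\chi^2_{d,1-\alpha}$.

**Theorem 4.1.** *Let Assumption G hold, fix $t\in\mathbb R^d$ and put $v_n:=(n\Gamma_n)^{-1/2}t$. Under $\mathrm P^{(n)}_{v_n}$, the following convergences hold in distribution.*

*(i) $W_n^{\rm curv}\to\chi^2_d(|t|^2)$.*

*(ii) Along any subsequence on which the bounded sequence $\Gamma_n^{-1/2}\mathcal J_n\Gamma_n^{-1/2}$ has a limit $J$, we have $W_n^{\rm lin}\to\chi^2_d(t'Jt)$ and $J\preceq I_d$. Along this subsequence, $J=I_d$ if and only if $\rho_n\to0$, and $J$ is singular if and only if $\rho_n\to\infty$.*

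Taking $t=0$ shows that both tests have asymptotic level $\alpha$. If $\rho_n\to\infty$, take $t$ large in the kernel of $J$. The Hotelling test then has limiting power $\alpha$, whereas the corrected test has limiting power close to one.

## 5. Local asymptotic normality

The next result shows that $(n\Gamma_n)^{-1/2}$ is the contiguity rate, even if $q_n$ is known.

**Theorem 5.1.** *Let Assumption G hold, let $(t_n)$ be bounded in $\mathbb R^d$, and put $v_n:=(n\Gamma_n)^{-1/2}t_n$. Then, under $\mathrm P_0^{(n)}$,*
$$
\log\frac{d\mathrm P^{(n)}_{v_n}}{d\mathrm P^{(n)}_0}=t_n'\Delta_n-\tfrac12|t_n|^2+o_{\rm P}(1),
$$
*and $\Delta_n\to\mathcal N(0,I_d)$ in distribution.*

By Theorem 3.2 and Le Cam's third lemma, $\sqrt n\,\Gamma_n^{1/2}(\log_\theta\hat\theta_n-v_n)$ is asymptotically standard normal under every such sequence $\mathrm P_{v_n}^{(n)}$. The determinant mean is therefore regular and attains the bound of the convolution theorem; see van der Vaart (1998, Chapters 6–9). By Theorem 3.1, applied along subsequences, the Fréchet mean does so if and only if $\rho_n\to0$. Likewise, the test based on $W_n^{\rm curv}$ is always locally asymptotically maximin, and the Hotelling test is so if and only if $\rho_n\to0$.

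The rate of $\hat\theta_n$ in Theorem 3.3 cannot be improved. To see this, let $t_n$ be a unit eigenvector for the smallest eigenvalue of $\Gamma_n$. By (A.8) below, $|v_n|$ is of the order of this rate, and $\mathrm P_{v_n}^{(n)}$ is contiguous to $\mathrm P_0^{(n)}$. No estimator can have an error of smaller order under both hypotheses.

The conclusions of Sections 3–5 are unaffected if the distribution of one observation is changed by $o(1/n)$ in total variation. They thus cover untruncated wrapped normal distributions as soon as $\sigma_{n1}^2\log n\to0$.

## 6. Beyond symmetric spaces

Let now $\mathcal M$ be any smooth connected Riemannian manifold of dimension $d\ge2$, and take $r$ small enough, depending on $\theta$. Under $\mathrm P_v^{(n)}$, the vector $\eta_{ni}$ is parallel transported to $\exp_\theta v$ and then mapped to $\mathcal M$ by the exponential map. On a symmetric space, this is the model of Section 2.

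The formula for the score remains valid, with $H(\xi)$ the Hessian at $\theta$ of $\frac12\operatorname{dist}^2(\cdot,\exp_\theta\xi)$. This matrix is smooth and symmetric, and it satisfies
$$
H(\xi)\xi=\xi,\qquad H(\xi)=I_d-\tfrac13R_\xi+O(|\xi|^3); \tag{6.1}
$$
see Pennec (2019). Since $q_n$ is an unknown even density, the efficient score is the odd part of the score. It is obtained by replacing $H$ with its even part, which also satisfies (6.1) and has the same expectation. We define $\mathcal I_n$, and hence $e_n$, from this efficient score.

**Theorem 6.1.** *The following statements are equivalent.*

*(a) At every $\theta$, $e_n\to1$ for every sequence $(q_n)$ satisfying Assumption G.*

*(b) At every $\theta$, $\liminf e_n>0$ for every such sequence.*

*(c) Either $d=2$ or $\mathcal M$ has constant sectional curvature.*

## 7. Wrap up

High concentration alone does not make linearization efficient. The curvature must also be small in the Mahalanobis metric of the data. This is automatic on spheres, so the optimality found by Paindaveine and Verdebout extends there to asymptotically Gaussian distributions of arbitrary anisotropy. On every symmetric space of non-constant curvature it can fail. Under Assumption G, the determinant mean and the corrected test then restore optimality at arbitrary rates of concentration.

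The dimension is fixed throughout, and we do not address the numerical minimization of the determinant. Geodesic symmetry matters, since without it the two means need not estimate the same point. On manifolds that are not symmetric, Theorem 6.1 compares information matrices only: we do not construct an efficient estimator there.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We often drop the index $n$.

### A.1. Preliminary results

Let $B$ be the matrix with columns $\sigma_{nj}u_{nj}$, so that $BB'=\Sigma_n$, and put $Z_i:=B^{-1}\xi_{ni}$. Assumption G is invariant under orthogonal transformations, so we may take $\psi_n^2$ to be the density of $Z_1$. Define
$$
\mathbf Y_n(z):=B^{-1}H(Bz)\Gamma_n^{-1/2},\qquad\mathbf P_n(z):=B^{-1}H_*(Bz)\Gamma_n^{-1/2},\qquad T_w(z):=B^{-1}F_{\Gamma_n^{-1/2}w}(Bz).
$$
Then $t\mapsto T_{tw}$ is the flow of the vector field $-\mathbf Y_nw$.

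The first lemma shows that these fields have triangular polynomial limits. It is similar in spirit to the nilpotent approximation of Rothschild and Stein (1976), although the scales $\sigma_{nj}$ are arbitrary here. Both lemmas of this subsection use only that $\Sigma_n\to0$.

**Lemma A.1.** *(a) We have $|\Gamma_n^{-1/2}|\le C\sigma_{n1}$. For $|Bz|\le7r$ and multi-indices $\beta$ of order at most two,*
$$
|\partial^\beta\mathbf Y_n(z)|\le C\langle z\rangle^{2d},\qquad|\partial^\beta(\mathbf Y_n-\mathbf P_n)(z)|\le C\sigma_{n1}\langle z\rangle^{2d}.
$$

*(b) Every subsequence has a further subsequence along which $\mathbf P_n$ converges to an even matrix polynomial $\mathbf P$. Row $l$ of $\mathbf P$ depends only on $z_1,\dots,z_{l-1}$. With $\bar{\mathbf P}:=\int\mathbf P\,d\gamma$,*
$$
\int\mathbf P'\mathbf P\,d\gamma=\int\mathbf P'zz'\mathbf P\,d\gamma=I_d,\qquad\int zz'\mathbf P\,d\gamma=\bar{\mathbf P},\qquad\det\bar{\mathbf P}=\det\mathbf P(0).
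$$

*(c) Along such a subsequence, $(\rho_n)$ is bounded if $\bar{\mathbf P}$ is invertible, and $\rho_n\to\infty$ otherwise. Moreover $\bar{\mathbf P}'\bar{\mathbf P}\preceq I_d$, and*
$$
\rho_n\to0\iff\mathbf P\text{ is constant}\iff\bar{\mathbf P}'\bar{\mathbf P}=I_d.
$$

*Proof.* Put $G_n:=B^{-1}\Gamma_n^{-1/2}$ and $\tilde R_n(z):=B^{-1}R_{Bz}B$. The homogeneous part of degree $2k$ of $\mathbf P_n$ is $\mathbf P_{nk}=a_k\tilde R_n^kG_n$. By the definition of $\Gamma_n$, we have $\int\mathbf P_n'\mathbf P_n\,d\gamma=I_d$. All norms on polynomials of degree at most $2d-2$ are equivalent, so the coefficients of $\mathbf P_n$ are bounded. In particular, $G_n$ is bounded and $|\Gamma_n^{-1/2}|=|BG_n|\le C\sigma_{n1}$.

(a) Let $\pi_\xi$ be the characteristic polynomial of $R_\xi$. For $|\xi|\le7r$, define smooth scalar functions $c_k$ by
$$
\sum_{k=0}^{d-1}c_k(\xi)x^k=\frac1{2\pi i}\oint_{|y|=2}\sqrt y\cot\sqrt y\ \frac{\pi_\xi(y)-\pi_\xi(x)}{(y-x)\,\pi_\xi(y)}\,dy.
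$$
The Cayley–Hamilton theorem gives $H(\xi)=\sum_{k<d}c_k(\xi)R_\xi^k$. Since $\pi_0(y)=y^d$, we have $c_k(0)=a_k\ne0$. Hence
$$
\mathbf Y_n(z)=\sum_{k<d}\frac{c_k(Bz)}{c_k(0)}\,\mathbf P_{nk}(z),
$$
and both bounds follow from $|B|=\sigma_{n1}$.

(b) Convergent subsequences exist because the coefficients are bounded. The derivative of row $l$ of $\mathbf Y_n$ with respect to $z_j$ is
$$
\frac{\sigma_{nj}}{\sigma_{nl}}\,u_{nl}'(\partial_{u_{nj}}H)(Bz)\,\Gamma_n^{-1/2}.
$$
This is $O(\sigma_{n1})$ for $j\ge l$, so (a) gives the triangular structure of $\mathbf P$.

For any $w$, the terms $z_l(\mathbf Pw)_l$ are thus martingale differences under $\gamma$, which yields $\int(z'\mathbf Pw)^2d\gamma=\int|\mathbf Pw|^2d\gamma=|w|^2$. Gaussian integration by parts and $\operatorname{div}(\mathbf Pw)=0$ give $\int zz'\mathbf P\,d\gamma=\bar{\mathbf P}$. Finally, $\det\int\mathbf P_n\,d\gamma=\det\mathrm E[H_*(\zeta_n)]\det G_n$, and $\mathrm E[H_*(\zeta_n)]\to I_d$.

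(c) By polarization and the first Bianchi identity, a curvature tensor is a fixed linear function of the map $(v,\xi)\mapsto R(v,\xi)\xi$. Hence $\rho_n$ is of the same order as the coefficient norm of $\tilde R_n$.

If $\mathbf P(0)=\lim G_n$ is invertible, then $\tilde R_n=-3\mathbf P_{n1}G_n^{-1}$ is bounded. If it is singular, then $|B'\Gamma_nB|=|G_n^{-1}|^2\to\infty$. Since $B'\Gamma_nB$ is a fixed polynomial in the coefficients of $\tilde R_n$, this forces $\rho_n\to\infty$.

Next,
$$
I_d-\bar{\mathbf P}'\bar{\mathbf P}=\int(\mathbf P-\bar{\mathbf P})'(\mathbf P-\bar{\mathbf P})\,d\gamma,
$$
which gives the inequality and the last equivalence. If $\rho_n\to0$, then $\mathbf P$ is clearly constant. If $\mathbf P$ is constant, then it is orthogonal, and $\tilde R_n=-3\mathbf P_{n1}G_n^{-1}\to0$. ∎

It is enough to prove each of our limit statements along a further subsequence of an arbitrary subsequence. In all proofs on symmetric spaces, we may therefore assume that $\mathbf P_n\to\mathbf P$.

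**Lemma A.2.** *Let $U_n$ be random vectors with $|BU_n|\le r$ that converge in distribution to an absolutely continuous $U$. Let $|w_n|=1$. Then $T_{tw_n}(U_n)$ cannot converge in distribution to $U$ for every $t>0$.*

*Proof.* Assume that it does, and extract a subsequence with $w_n\to w$. The field $p:=\mathbf Pw$ is non-zero and triangular, so the flow $(T_t^\infty)$ of $-p$ exists for all $t$. By Lemma A.1(a), $T_{tw_n}\to T_t^\infty$ locally uniformly. Hence $T_t^\infty(U)$ is distributed as $U$ for all $t>0$.

Let $p_l$ be the first component of $p$ that is not identically zero. The first $l-1$ coordinates do not move, so coordinate $l$ of $T_t^\infty(U)$ is $U_l-tp_l(U)$. Almost surely $p_l(U)\ne0$, so this diverges as $t\to\infty$, a contradiction. ∎

### A.2. Proofs of Theorem 2.1, Proposition 2.1 and Theorem 2.2

*Proof of Theorem 2.1.* Integration by parts gives, for smooth $g$,
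$$
\mathrm E[g(\xi_{n1})\dot\ell_n]=\mathrm E[H(\xi_{n1})\nabla g(\xi_{n1})]. \tag{A.1}
$$
Since $(\tau_{tv})$ is a group, the $t$-derivative of the density of $F_{tv}(\xi_{n1})$ has constant $L^1$ norm $\mathrm E|v'\dot\ell_n|$. For small $v$, the total variation distance between the distributions thus satisfies
$$
d_{\rm TV}\big(F_v(\xi_{n1}),\xi_{n1}\big)\le(v'\mathcal I_nv)^{1/2}. \tag{A.2}
$$
Assume that $e_n\ge e>0$ along a subsequence, to which we restrict. Put $K_n:=A_n^{-1}B$. Then $K_n'\mathcal J_nK_n=I_d$ and $K_n'\mathcal I_nK_n\preceq e_n^{-1}I_d$. Since $\mathrm E|Z_1|^2=d$, we may assume that the distribution of $Z_1$ converges weakly to some $\mu$.

*Step 1: $\mu$ is absolutely continuous.* Let $\omega$ be uniform on the ball of radius $\delta$ in $\mathbb R^d$ and independent of $\xi_{n1}$. By (2.2), the map $v\mapsto F_v(\xi)$ is injective on $\{|v|\le3r\}$, with Jacobian at least $2^{-d}$ in absolute value. Also $|\det K_n/\det B|\to1$. For any open set $O$ and large $n$, (A.2) therefore yields
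$$
\mathrm P[Z_1\in O]\le\mathrm P[F_{K_n\omega}(\xi_{n1})\in BO]+\frac{\delta}{\sqrt e}\le C\delta^{-d}\operatorname{Leb}(O)+\frac{\delta}{\sqrt e}.
$$
The same bound holds for $\mu(O)$. A Lebesgue-null set thus has $\mu$-measure at most $\delta/\sqrt e$, for every $\delta>0$.

*Step 2: $(\rho_n)$ is bounded.* Put $N_n:=\Gamma_n^{1/2}K_n$. Suppose that $|N_nx|\to\infty$ along a subsequence, for some $x$. Then $v_n:=K_nx/|N_nx|$ satisfies $|\Gamma_n^{1/2}v_n|=1$ and $v_n'\mathcal I_nv_n\to0$. In view of (A.2), this contradicts Lemma A.2. Hence $(N_n)$ is bounded, and we may assume that $N_n\to N$.

Since $\det N_n\det G_n\det A_n=1$, both $N$ and $\mathbf P(0)$ are invertible. Lemma A.1 shows that $(\rho_n)$ is bounded, which proves (i).

*Step 3: the case $e_n\to1$.* By (A.1), $\mathrm E[Z_1\dot\ell_n']K_n=I_d$. Hence
$$
\mathrm E|K_n'\dot\ell_n-Z_1|^2=\operatorname{tr}(K_n'\mathcal I_nK_n)-d\to0.
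$$
Put $\mathbf Q:=\mathbf PN$, which is the limit of $B^{-1}H(Bz)A_n^{-1}B$. Entry $(l,j)$ of the latter matrix is $(\sigma_{nj}/\sigma_{nl})\,u_{nl}'H(Bz)A_n^{-1}u_{nj}$. This tends to one for $j=l$ and to zero for $j>l$. So $\mathbf Q$ is unit lower triangular, and its row $l$ depends only on $z_1,\dots,z_{l-1}$.

Passing to the limit in (A.1) gives $\int\mathbf Q'\nabla g\,d\mu=\int zg\,d\mu$ for all smooth compactly supported $g$. The columns of $\mathbf Q$ are divergence-free, so
$$
\nabla\mu=-(\mathbf Q')^{-1}z\,\mu
$$
in the sense of distributions. Here $\mathbf Q^{-1}$ is a polynomial. All derivatives of $\mu$ are therefore locally finite measures, and $\mu$ has a smooth density. This density solves a linear differential equation along every line, so it vanishes nowhere. Write it as $e^{-h}$. Then
$$
\partial_jh+\sum_{l>j}\mathbf Q_{lj}\,\partial_lh=z_j,\qquad j=1,\dots,d.
$$
The last equation gives $h=z_d^2/2+\tilde h(z_1,\dots,z_{d-1})$. Differentiating the others with respect to $z_d$ gives $\mathbf Q_{dj}=0$ for $j<d$. The function $\tilde h$ then solves a system of the same form in dimension $d-1$. By induction, $\mu=\gamma$ and $\mathbf Q=I_d$. Thus $\mathbf P=N^{-1}$ is constant and $\rho_n\to0$. ∎

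*Proof of Proposition 2.1.* Put $\lambda_n:=b\kappa_n^b$ and $z:=(\lambda_n\Omega_n)^{1/2}\xi$. It suffices to check the convergence in Assumption G for the density of $z$. Its covariance matrix then tends to $I_d$, and linear maps that are asymptotically orthogonal preserve this convergence.

With $x:=|z|^2/(2\lambda_n)$ and signed powers, the root density of $z$ is proportional to
$$
\chi(\xi)\exp\big\{\tfrac12\kappa_n^b[(1-x)^b-1]\big\}.
$$
On $\{x\le1/2\}$, this function and its gradient converge pointwise to $e^{-|z|^2/4}$ and its gradient, and they are dominated by $C\langle z\rangle e^{-c|z|^2}$. The contribution of $\{x>1/2\}$ to their weighted squared norms is at most
$$
\lambda_n^C\int_{1/2}^\infty x^C\big(1+|1-x|^{2b-2}\big)e^{-\kappa_n^b[1-(1-x)^b]}\,dx,
$$
which tends to zero because $b>1/2$.

For the second family, take $z=\sqrt{\lambda_n}\,\xi$. Since $\cos^b|\xi|-1\le-c|\xi|^2$ for $|\xi|\le r$, the domination argument applies on the whole support. ∎

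*Proof of Theorem 2.2.* Let $w_n\to w$. Write the score $w_n'\Gamma_n^{-1/2}\dot\ell_n$ as a function of $z$ and multiply it by $\psi_n$. This gives
$$
g_n:=-2(\mathbf Y_nw_n)'\nabla\psi_n-\operatorname{div}(\mathbf Y_nw_n)\,\psi_n\ \longrightarrow\ (z'\mathbf Pw)\,\psi\quad\text{in }L^2, \tag{A.3}
$$
by Assumption G and Lemma A.1. The limit has norm $|w|$, which proves the first claim. Next,
$$
\Gamma_n^{-1/2}\mathcal J_n\Gamma_n^{-1/2}=\mathrm E[\mathbf Y_n(Z_1)]'\,\mathrm E[\mathbf Y_n(Z_1)]\to\bar{\mathbf P}'\bar{\mathbf P}. \tag{A.4}
$$
Hence $e_n$ converges to the smallest eigenvalue of $\bar{\mathbf P}'\bar{\mathbf P}$, and Lemma A.1(c) concludes the proof. ∎

### A.3. Proofs of Theorems 3.1, 3.2 and 3.3

Under Assumption G, all moments of $Z_1$ are bounded, so that $\max_i\langle Z_i\rangle^{2d}=o_{\rm P}(\sqrt n)$. We have $\Delta_n=n^{-1/2}\sum_i\mathbf Y_n(Z_i)'Z_i$, and the summands are odd in $Z_i$. With $\bar Z:=n^{-1}\sum_iZ_i$, Lyapunov's theorem and Lemma A.1 give
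$$
\begin{pmatrix}\sqrt n\,\bar Z\\ \Delta_n\end{pmatrix}\to\mathcal N\left(0,\begin{pmatrix}I_d&\bar{\mathbf P}\\ \bar{\mathbf P}'&I_d\end{pmatrix}\right) \tag{A.5}
$$
in distribution. We need the following expansion.

**Lemma A.3.** *Let $n$ be large, $|w|\le1$ and $|Bz|\le r$. Put $\delta:=|w|\langle z\rangle^{2d}$, $y:=\mathbf Y_n(z)w$ and $\tilde y:=(\partial_zy)y$. Define $\mathcal E$ by*
$$
T_w(z)T_w(z)'=zz'-(yz'+zy')+\big(yy'+\tfrac12\tilde yz'+\tfrac12z\tilde y'\big)+\mathcal E.
$$
*Then $\mathcal E\succeq-C\langle z\rangle^2\delta^3I_d$. There is $c_0>0$ such that, if $\delta\le c_0$, then also $|\mathcal E|\le C\langle z\rangle^2\delta^3$ and $|T_w(z)-z+y|\le C\delta^2$.*

*Proof.* If $\delta\le c_0$ and $c_0$ is small, then Lemma A.1(a) shows that $t\mapsto T_{tw}(z)$ stays within distance one of $z$ for $t\in[0,1]$. Its derivative of order $k\le3$ is bounded by $C\delta^k$, and its first two derivatives at zero are $-y$ and $\tilde y$. Taylor's formula gives the two-sided bounds.

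If $\delta>c_0$, each explicit term on the right-hand side is bounded by $C\langle z\rangle^2\delta^3$, while the left-hand side is positive semidefinite. ∎

*Proof of Theorem 3.1.* All observations lie within distance $r$ of $\theta$, so any Fréchet mean lies within distance $2r$. Thus $\bar v:=\log_\theta\bar\theta_n$ is a zero of $M_n(v):=n^{-1}\sum_iF_v(\xi_{ni})$. By (2.2), this map has at most one zero in $\{|v|\le3r\}$, and
$$
\tfrac23|\bar\xi_n|\le|\bar v|\le2|\bar\xi_n|. \tag{A.6}
$$
By Lemma A.3, uniformly for $t$ in bounded sets,
$$
\sqrt n\,B^{-1}M_n\big((n\Gamma_n)^{-1/2}t\big)=\sqrt n\,\bar Z-\bar{\mathbf P}t+o_{\rm P}(1). \tag{A.7}
$$
Suppose that $\bar{\mathbf P}$ is invertible. Brouwer's theorem provides, with probability tending to one, a zero of the form $t=\bar{\mathbf P}^{-1}\sqrt n\,\bar Z+o_{\rm P}(1)$. By uniqueness, this zero is $\bar t_n$. Its limiting covariance matrix is $(\bar{\mathbf P}'\bar{\mathbf P})^{-1}$, so (ii) follows from Lemma A.1(c). If $\rho_n\to0$, then $\bar{\mathbf P}$ is orthogonal, and (A.5) gives $\bar t_n=\Delta_n+o_{\rm P}(1)$.

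If $\rho_n\to\infty$, pick a unit vector $x$ with $x'\bar{\mathbf P}=0$. On the event $\{|\bar t_n|\le C\}$, (A.7) forces $\sqrt n\,x'\bar Z=o_{\rm P}(1)$. By (A.5), the probability of this event tends to zero for every $C$, which proves (iii).

On the unit sphere, the spherical mean is the only zero near $\theta$ of the map obtained from $M_n$ by giving term $i$ the weight $\sin|F_v(\xi_{ni})|/|F_v(\xi_{ni})|$. This weight is $\sin|\xi_{ni}|/|\xi_{ni}|+O(|v|)$, and $|v|=o(n^{-1/2})$ in (A.7). The leading term is even and bounded, and it tends to one in probability. Hence (A.7) remains valid, and so does the proof of (i). ∎

The main difficulty in Theorem 3.2 is consistency in the norm $|\Gamma_n^{1/2}\cdot|$, because the search region can be arbitrarily large in this norm. We need two more lemmas.

**Lemma A.4.** *For $|v|\le3r$, a $d\times d$ matrix $D$ and $a\in\mathbb R$, put*
$$
\mathcal D_{v,D,a}:=\{\xi:\ |\xi|\le r,\ F_v(\xi)'DF_v(\xi)\le a\}.
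$$
*These sets form a Vapnik–Chervonenkis class. Moreover, there is an integer $m_0$ such that, for all such $v,D,a$ and all $|\xi|\le r$, the set $\{t\in[0,1]:\xi\notin\mathcal D_{tv,D,a}\}$ has at most $m_0$ connected components.*

*Proof.* Symmetric spaces are real analytic, so $(v,\xi)\mapsto F_v(\xi)$ is analytic near the compact set $\{|v|\le3r,\,|\xi|\le r\}$. Both families of sets are therefore definable in the structure $\mathbb R_{\rm an}$, which is o-minimal (van den Dries, 1986). In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components and form a Vapnik–Chervonenkis class (Laskowski, 1992; van den Dries, 1998, Chapters 3 and 5). ∎

Put $\mathcal B_a:=\{z:|z|^2\le a\}$ and $E_n:=\exp_\theta(B\mathcal B_1)$, and let $\operatorname{vol}$ denote Riemannian volume.

**Lemma A.5.** *If $v_n\to0$ and $\operatorname{vol}(\tau_{v_n}E_n\,\triangle\,E_n)=o(\operatorname{vol}E_n)$, then $\Gamma_n^{1/2}v_n\to0$.*

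*Proof.* Let $x_0$ be uniformly distributed on $E_n$ and put $x_t:=\tau_{-tv_n}x_0$. Let $\mathcal X_k$ be the event that $x_t\notin E_n$ for some $t\in[k,k+1]$.

Fix an integer $m$. Transvections preserve volume, so the distribution of each of $x_1,\dots,x_m$ is within $o(1)$ of that of $x_0$ in total variation. Hence $\mathrm P[\mathcal X_k]=\mathrm P[\mathcal X_0]+o(1)$ for $k<m$. Moreover, with probability tending to one, all of $x_0,\dots,x_m$ lie in $E_n$. In that case, Lemma A.4 with $v=mv_n$, $D=\Sigma_n^{-1}$ and $a=1$ shows that at most $m_0$ of the events $\mathcal X_0,\dots,\mathcal X_{m-1}$ occur. Therefore
$$
m\,\mathrm P[\mathcal X_0]\le m_0+o(1).
$$
Since $m$ is arbitrary, $\mathrm P[\mathcal X_k]\to0$ for every fixed $k$. It follows that $d_{\rm TV}(x_t,x_0)=\mathrm P[x_t\notin E_n]\to0$, uniformly for $t\geq0$ in bounded sets.

The vector $U_n:=B^{-1}\log_\theta x_0$ converges in distribution to the uniform distribution on $\mathcal B_1$. If $|\Gamma_n^{1/2}v_n|$ stayed away from zero along a subsequence, then $w_n:=\Gamma_n^{1/2}v_n/|\Gamma_n^{1/2}v_n|$ would contradict Lemma A.2. ∎

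*Proof of Theorem 3.2.* Put $\hat v:=\log_\theta\hat\theta_n$, $\hat w:=\Gamma_n^{1/2}\hat v$ and
$$
\hat S(w):=\frac1n\sum_iT_w(Z_i)T_w(Z_i)'.
$$
Then $\det S_n(\exp_\theta v)=\det\Sigma_n\det\hat S(\Gamma_n^{1/2}v)$, and $\hat S(0)=I_d+o_{\rm P}(1)$.

By (A.6), $|\bar v|=O_{\rm P}(\sigma_{n1}/\sqrt n)$, so that $\operatorname{tr}S_n(\bar\theta_n)=(1+o_{\rm P}(1))\operatorname{tr}\Sigma_n$. Hence $\hat v$ and $\operatorname{tr}S_n(\hat\theta_n)$ are $o_{\rm P}(1)$. By Lemma A.1(a), for every $C$, the search region contains all points with $|w|\le C/\sqrt n$, with probability tending to one. In particular, $\det\hat S(\hat w)\le1+o_{\rm P}(1)$.

*Step 1: $\hat w=o_{\rm P}(1)$.* By Lemma A.4, the empirical and true probabilities of the sets $\mathcal D_{v,D,a}$ differ by $o_{\rm P}(1)$, uniformly. Suppose that the claim fails. Along a subsequence, we can then pick deterministic samples for which all the preceding $o_{\rm P}(1)$ terms tend to zero, while $|\hat w|$ stays away from zero. We work with these samples.

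Let $\Lambda:=\hat S(\hat w)+\lambda I_d$, where $\lambda\in[0,1]$ is the smallest value for which $\det\Lambda\ge1$. Then $\det\Lambda\to1$. Put
$$
h_n(z):=T_{\hat w}(z)'\Lambda^{-1}T_{\hat w}(z),\qquad\mathcal C_a:=\{z:\ |Bz|\le r,\ h_n(z)\le a\}.
$$
The map $\Lambda^{-1/2}T_{\hat w}$ is injective. Its Jacobian $(\det\Lambda)^{-1/2}\det\partial_\xi F_{\hat v}$ tends to one uniformly, because $\hat v\to0$. Thus $\operatorname{Leb}(\mathcal C_a)\le\operatorname{Leb}(\mathcal B_a)+o(1)$. If $\phi_a$ denotes the value of $\phi$ on the boundary of $\mathcal B_a$, it follows that
$$
\begin{aligned}
0\le\int_{\mathcal C_a\triangle\mathcal B_a}|\phi-\phi_a|&=\gamma(\mathcal B_a)-\gamma(\mathcal C_a)+\phi_a\{\operatorname{Leb}(\mathcal C_a)-\operatorname{Leb}(\mathcal B_a)\}\\
&\le\gamma(\mathcal B_a)-\gamma(\mathcal C_a)+o(1).
\end{aligned}
$$
Let $p_n(a)$ be the fraction of indices $i$ with $h_n(Z_i)>a$, and put $p(a):=1-\gamma(\mathcal B_a)$. The distribution of $Z_1$ converges to $\gamma$ in total variation, so $p_n(a)=1-\gamma(\mathcal C_a)+o(1)$. Hence $\liminf p_n(a)\ge p(a)$ for every $a>0$. On the other hand,
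$$
\int_0^\infty p_n=\operatorname{tr}\big(\Lambda^{-1}\hat S(\hat w)\big)\le d=\int_0^\infty p.
$$
Dominated convergence gives $\int(p-p_n)_+\to0$, and therefore $p_n\to p$ in $L^1$. Since $p_n$ is monotone and $p$ is continuous, $p_n(1)\to p(1)$. So the integral of $|\phi-\phi_1|$ over $\mathcal C_1\triangle\mathcal B_1$ tends to zero. The integrand is bounded away from zero outside any neighbourhood of the unit sphere, whence
$$
\operatorname{Leb}(\mathcal C_1\triangle\mathcal B_1)\to0.
$$

Put $E_n^*:=\exp_\theta(B\mathcal C_1)$. We have just shown that $\operatorname{vol}(E_n^*\triangle E_n)=o(\operatorname{vol}E_n)$. Since $\operatorname{tr}(B\Lambda B')\le\operatorname{tr}S_n(\hat\theta_n)+\operatorname{tr}\Sigma_n\to0$, the constraint $|Bz|\le r$ in $\mathcal C_1$ is eventually inactive, and
$$
E_n^*=\tau_{\hat v}\exp_\theta(B\Lambda^{1/2}\mathcal B_1).
$$
Thus $E_n^*$ is invariant under $s_{\hat\theta_n}$, whereas $E_n$ is invariant under $s_\theta$. As $\tau_{2\hat v}=s_{\hat\theta_n}\circ s_\theta$,
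$$
\operatorname{vol}(\tau_{2\hat v}E_n\,\triangle\,E_n)=\operatorname{vol}(s_{\hat\theta_n}E_n\,\triangle\,E_n)\le2\operatorname{vol}(E_n^*\triangle E_n)=o(\operatorname{vol}E_n).
$$
Lemma A.5 gives $\hat w\to0$, a contradiction.

*Step 2: the expansion.* Averaging Lemma A.3 gives
$$
\hat S(w)=\hat S(0)-\mathcal L(w)+\mathcal Q(w)+\bar{\mathcal E}(w),
$$
where $\mathcal L$ is linear and $\mathcal Q$ is quadratic in $w$. The coefficients of $\mathcal L$ are averages of odd functions of the $Z_i$, hence are $O_{\rm P}(n^{-1/2})$, and $\operatorname{tr}\mathcal L(w)=2w'\Delta_n/\sqrt n$. The coefficients of $\mathcal Q$ converge in probability, and the limit of $\operatorname{tr}\mathcal Q(w)$ is
$$
\int|\mathbf Pw|^2d\gamma+\int z'\,\partial_z(\mathbf Pw)\,\mathbf Pw\,d\gamma=|w|^2.
$$
The second integral vanishes because component $l$ of $\partial_z(\mathbf Pw)\mathbf Pw$ depends only on $z_1,\dots,z_{l-1}$. Finally, $\bar{\mathcal E}(w)\succeq-O_{\rm P}(1)|w|^3I_d$, uniformly in $|w|\le1$.

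The determinant is monotone on positive definite matrices. By Step 1, with probability tending to one,
$$
0\ge\log\det\hat S(\hat w)-\log\det\hat S(0)\ge(1-o_{\rm P}(1))|\hat w|^2-O_{\rm P}(n^{-1/2})|\hat w|.
$$
Hence $\hat w=O_{\rm P}(n^{-1/2})$. For $w=t/\sqrt n$ with $t$ bounded, the two-sided bound in Lemma A.3 applies to all observations, with probability tending to one. Thus, uniformly in such $t$,
$$
n\big\{\log\det\hat S(t/\sqrt n)-\log\det\hat S(0)\big\}=|t-\Delta_n|^2-|\Delta_n|^2+o_{\rm P}(1).
$$
Comparing $t=\sqrt n\,\hat w$ with $t=\Delta_n$ gives $\sqrt n\,\hat w=\Delta_n+o_{\rm P}(1)$.

*Step 3: the confidence zone.* Identify the tangent spaces at $\hat\theta_n$ and $\theta$ through $\tau_{-\hat v}$, which preserves the curvature. Then $\log_{\hat\theta_n}\theta$ becomes $-\hat v$, and
$$
\Gamma_n^{-1/2}\hat\Gamma_n\Gamma_n^{-1/2}=\frac1n\sum_i\mathbf Y_n(T_{\hat w}Z_i)'\,\hat S(\hat w)^{-1}\,\mathbf Y_n(T_{\hat w}Z_i).
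$$
We have $\max_i|T_{\hat w}Z_i-Z_i|=o_{\rm P}(1)$ and $\hat S(\hat w)=I_d+o_{\rm P}(1)$. By Lemma A.1, the right-hand side tends to $I_d$ in probability. Hence $n\hat v'\hat\Gamma_n\hat v=|\Delta_n|^2+o_{\rm P}(1)$. The diameter of the zone tends to zero in probability, so the result follows. ∎

The proof of Theorem 3.3 uses the algebraic part of Cartan's axiom of planes, which holds on any Riemannian manifold.

**Lemma A.6.** *If no plane at $\theta$ is bent, then all sectional curvatures at $\theta$ are equal.*

*Proof.* We may assume that $d\ge3$. For orthonormal $u$ and $x$, the vector $R_xu$ lies in their span and is orthogonal to $x$, so it is a multiple of $u$. Hence $R_x$ acts on $x^\perp$ as a scalar $k(x)$. The symmetries of $R$ give $k(x)=k(u)$ whenever $u\perp x$. Any two unit vectors have a common orthogonal unit vector, so $k$ is constant. ∎

*Proof of Theorem 3.3.* A bent plane $V$ exists by Lemma A.6 and homogeneity. The rate of $\bar\theta_n$ follows from (A.5) and (A.6). By Theorem 3.2, the rate of $\hat\theta_n$ will follow from
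$$
\min_{|v|=1}|\Gamma_n^{1/2}v|\asymp\frac1{\sigma_n}+\frac{\sigma_n^2}{\varepsilon_n}. \tag{A.8}
$$
By the equivalence of norms on polynomials,
$$
|\Gamma_n^{1/2}v|\asymp\sum_{k<d}m_k(v),\qquad m_k(v):=\sup_{|z|\le1}|B^{-1}R_{Bz}^kv|.
$$
For a unit vector $v\in V$, we have $m_0(v)=1/\sigma_n$ and $m_k(v)\le C\sigma_n^{2k}/\varepsilon_n$. This gives the upper bound in (A.8).

For the lower bound, write $v=v_1+v_2$ with $v_1\in V$ and $v_2\perp V$. For $x\in V$,
$$
(I_d-\Pi)R(v_1,x)x=\det(v_1,x)\,(I_d-\Pi)R(u_1,u_2)x, \tag{A.9}
$$
where the determinant is taken in the basis $u_1,u_2$. If $v_1\ne0$, both factors are non-zero linear functions of $x$, so their product does not vanish identically. Therefore
$$
m_1(v)\ge\frac{\sigma_n^2}{\varepsilon_n}\big(c|v_1|-C|v_2|\big),\qquad m_0(v)\ge c\Big(\frac{|v_1|}{\sigma_n}+\frac{|v_2|}{\varepsilon_n}\Big).
$$
It follows that
$$
m_0(v)+m_1(v)\ge c\Big(\frac1{\sigma_n}+\frac{\sigma_n^2}{\varepsilon_n}\Big)|v_1|+\frac{c}{\varepsilon_n}|v_2|.
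$$
Since $1/\varepsilon_n\ge\max(1/\sigma_n,\sigma_n^2/\varepsilon_n)$ for large $n$, this proves (A.8). ∎

### A.4. Proofs of Theorems 5.1 and 4.1

*Proof of Theorem 5.1.* The asymptotic normality of $\Delta_n$ is part of (A.5). We may assume that $t_n\to t$. For large $n$, $s\in[0,1]$ and $g$ supported in $\{|Bz|\le2r\}$, put
$$
\mathcal U_sg:=(g\circ T_{st_n})\,|\det\partial_zT_{st_n}|^{1/2}.
$$
This operator preserves $L^2$ norms, and $\tilde\psi_n:=\mathcal U_{1/\sqrt n}\psi_n$ is the root density of $Z_1$ under $\mathrm P_{v_n}^{(n)}$. Let $g_n$ be as in (A.3), with $w_n=t_n$. Differentiating along the flow, first for smooth functions and then by approximation in $W^{1,2}$, gives
$$
\tilde\psi_n-\psi_n=\frac12\int_0^{1/\sqrt n}\mathcal U_sg_n\,ds.
$$
By Lemma A.1(a), $T_{st_n}$ tends to the identity in $C^1$ on compact sets, uniformly in $s\le1/\sqrt n$. Hence $\mathcal U_sg\to g$ in $L^2$, uniformly in such $s$, for every continuous compactly supported $g$. Approximating the limit in (A.3) by such functions, we obtain
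$$
2\sqrt n\,(\tilde\psi_n-\psi_n)\to(z'\mathbf Pt)\,\psi\quad\text{in }L^2.
$$
Put $V_i:=2\{\tilde\psi_n(Z_i)/\psi_n(Z_i)-1\}$. Then
$$
\mathrm E\big[(\sqrt n\,V_1-Z_1'\mathbf Y_n(Z_1)t_n)^2\big]\to0,\qquad n\,\mathrm E[V_1]=-n\|\tilde\psi_n-\psi_n\|_{L^2}^2\to-\tfrac14|t|^2.
$$
Consequently,
$$
\sum_iV_i=t_n'\Delta_n-\tfrac14|t|^2+o_{\rm P}(1),\qquad\sum_iV_i^2=|t|^2+o_{\rm P}(1),\qquad\max_i|V_i|=o_{\rm P}(1).
$$
The log-likelihood ratio is $2\sum_i\log(1+V_i/2)=\sum_iV_i-\frac14\sum_iV_i^2+o_{\rm P}(1)$, which gives the result. ∎

*Proof of Theorem 4.1.* We first work under $\mathrm P_0^{(n)}$. We have
$$
\Gamma_n^{-1/2}y_{ni}=\mathbf Y_n(Z_i)'\hat S(0)^{-1}Z_i,\qquad\hat S(0)=I_d+o_{\rm P}(1).
$$
The sum $n^{-1/2}\sum_i\mathbf Y_n(Z_i)\otimes Z_i$ has odd summands, hence is $O_{\rm P}(1)$. Therefore $n^{-1/2}\Gamma_n^{-1/2}\sum_iy_{ni}=\Delta_n+o_{\rm P}(1)$. By Lemma A.1(b), $n^{-1}\Gamma_n^{-1/2}\sum_iy_{ni}y_{ni}'\Gamma_n^{-1/2}\to I_d$ in probability. Thus
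$$
W_n^{\rm curv}=|\Delta_n|^2+o_{\rm P}(1),\qquad W_n^{\rm lin}=n|\bar Z|^2+o_{\rm P}(1).
$$
By Theorem 5.1 and contiguity, these expansions also hold under $\mathrm P_{v_n}^{(n)}$. By (A.5) and Le Cam's third lemma, $\Delta_n\to\mathcal N(t,I_d)$ and $\sqrt n\,\bar Z\to\mathcal N(\bar{\mathbf P}t,I_d)$ in distribution under these alternatives. Finally, $J=\bar{\mathbf P}'\bar{\mathbf P}$ by (A.4), and Lemma A.1(c) gives the statements on $J$. ∎

### A.5. Proof of Theorem 6.1

Here $H$ denotes the even part of the Hessian. For $v\in\mathbb R^d$, put $y_v(z):=B^{-1}H(Bz)v$. As in the proof of Theorem 2.2,
$$
v'\mathcal I_nv=\big\|2y_v'\nabla\psi_n+(\operatorname{div}y_v)\psi_n\big\|_{L^2}^2,\qquad v'\mathcal J_nv=|\mathrm E[y_v(Z_1)]|^2. \tag{A.10}
$$
The divergence is invariant under linear changes of coordinates, so $|\operatorname{div}y_v|\le C|v|$. Clearly, (a) implies (b).

*(c) implies (a).* Under (c), $H(\xi)$ acts as a scalar on $\xi^\perp$. By (6.1),
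$$
H(\xi)=I_d+\beta(\xi)\big(|\xi|^2I_d-\xi\xi'\big)
$$
for a bounded scalar function $\beta$. Hence
$$
B^{-1}H(Bz)B-I_d=\beta(Bz)\big\{|Bz|^2I_d-z(B'Bz)'\big\}=O(\sigma_{n1}^2|z|^2).
$$
By (A.10) and Assumption G, both $B'\mathcal I_nB$ and $B'\mathcal J_nB$ tend to $I_d$. Thus $e_n\to1$.

*(b) implies (c).* Assume that (c) fails. By Schur's theorem, there is a point $\theta$ at which the sectional curvatures are not all equal. Lemma A.6 provides a bent plane at $\theta$, with basis $u_1,u_2$, which we extend to an orthonormal basis $u_1,\dots,u_d$. Take truncated normal densities $q_n$ that satisfy (3.1) with $\varepsilon_n=o(\sigma_n^3)$, and put
$$
v_n:=\frac{\varepsilon_n}{\sigma_n^2}\,A_n^{-1}u_1.
$$
Then $v_n\to0$ and $v_n'\mathcal J_nv_n=\varepsilon_n^2/\sigma_n^6\to0$. On the other hand,
$$
y_{v_n}(z)=\frac{\varepsilon_n}{\sigma_n^2}B^{-1}u_1+(\varepsilon_nB^{-1})\,\frac{H(Bz)-A_n}{\sigma_n^2}\,A_n^{-1}u_1.
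$$
By (6.1), this field is bounded by $C\langle z\rangle^2$ and converges pointwise to a field $p$. With $x:=z_1u_1+z_2u_2$, its components are $p_1=p_2=0$ and
$$
p_l(z)=-\tfrac13\,u_l'\Big(R(u_1,x)x-\int R(u_1,x)x\,d\gamma\Big),\qquad l\ge3.
$$
By (A.9), $p\ne0$. Since $p$ depends only on $z_1$ and $z_2$, (A.10) yields
$$
v_n'\mathcal I_nv_n\to\int(z'p)^2d\gamma=\int|p|^2d\gamma>0.
$$
Hence $e_n\to0$, and (b) fails. ∎

## References

Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* **33** 1225–1259.

Box, G. E. P. and Draper, N. R. (1965). The Bayesian estimation of common parameters from several responses. *Biometrika* **52** 355–365.

Cartan, É. (1928). *Leçons sur la géométrie des espaces de Riemann.* Gauthier-Villars, Paris.

Chen, H. (2024). Riemannian radial distributions on Riemannian symmetric spaces: optimal rates of convergence for parameter estimation. arXiv:2405.07852.

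Chevallier, E., Li, D., Lu, Y. and Dunson, D. (2022). Exponential-wrapped distributions on symmetric spaces. *SIAM J. Math. Data Sci.* **4** 1347–1368.

Chikuse, Y. (2003). Concentrated matrix Langevin distributions. *J. Multivariate Anal.* **85** 375–394.

de Surrel, T., Lotte, F., Chevallier, S. and Yger, F. (2025). Wrapped Gaussian on the manifold of symmetric positive definite matrices. arXiv:2502.01512.

Dryden, I. L. and Mardia, K. V. (2016). *Statistical Shape Analysis, with Applications in R*, 2nd ed. Wiley, Chichester.

Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press, New York.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* **45** 377–384.

Lazar, D. and Lin, L. (2017). Scale and curvature effects in principal geodesic analysis. *J. Multivariate Anal.* **153** 64–82.

Mardia, K. V. and Jupp, P. E. (2000). *Directional Statistics.* Wiley, Chichester.

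McCormack, A. and Hoff, P. (2023). Equivariant estimation of Fréchet means. *Biometrika* **110** 1055–1076.

Paindaveine, D. and Verdebout, T. (2020). Inference for spherical location under high concentration. *Ann. Statist.* **48** 2982–2998. arXiv:1901.00359.

Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.

Rothschild, L. P. and Stein, E. M. (1976). Hypoelliptic differential operators and nilpotent groups. *Acta Math.* **137** 247–320.

Sun, L., Lin, Z. and Liu, L. (2025). Toward an asymptotic efficiency theory on regular parameter manifolds. arXiv:2510.13703.

van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* **15** 189–193.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

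van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
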